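# SHORT PROOFS THAT LINEAR CONVERGENCE REQUIRES THE POLYAK-ŁOJASIEWICZ INEQUALITY AND WEAK-QUASI-STRONG-CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If gradient descent contracts the optimality gap of a smooth function, the function satisfies the Polyak-Łojasiewicz (PL) inequality. If it contracts the distance to a convex set of optima, the function is weak-quasi-strongly-convex (WQSC). We give shorter, self-contained proofs of these two known theorems. The first uses one application of the mean value theorem. The second uses one supporting hyperplane. It needs a single step size where the earlier proof needs all small step sizes, and it doubles the constant $\mu$.

## 1 INTRODUCTION AND BACKGROUND

A step of gradient descent on $f:\mathbb{R}^n\to\mathbb{R}$ with step size $\eta>0$ sends a point $x$ to

$$\tilde x=x-\eta\nabla f(x). \tag{1}$$

Throughout, $f$ is differentiable, has a finite infimum $f^*$, and is $L$-smooth for some $L>0$:

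$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\quad\forall x,y\in\mathbb{R}^n. \tag{2}$$

The set $X^*$ of global minimizers is closed. When it is nonempty and convex, $x_p$ denotes its point nearest to $x$.

**Definition 1.** *Let $a,\mu>0$. The function $f$ is $\mu$-PL at $x$ if*

$$\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*),$$

*and it is $(a,\mu)$-WQSC at $x$ if*

$$f(x)-f^*\le\frac1a\langle\nabla f(x),x-x_p\rangle-\frac\mu2\|x-x_p\|^2. \tag{3}$$

Either condition, assumed at every point, gives linear convergence for small step sizes. PL gives it for function values (Polyak, 1963), and WQSC gives it for distances (Bu & Mesbahi, 2020). The paper *Characterizing linear convergence in optimization*, cited below as [CLC], proves the two converses. They are its main results, Theorems 5 and 9.

For the WQSC converse we use two textbook facts. We include their proofs, so that the argument rests on calculus alone.

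**Proposition 2.** *Let $x\in\mathbb{R}^n$ and $q\in X^*$. Then*

$$f(x)-f^*\le\frac L2\|x-q\|^2. \tag{4}$$

*If $X^*$ is convex, then also*

$$\langle x_p-q,\;x-x_p\rangle\ge0. \tag{5}$$

*Proof.* Since $\nabla f(q)=0$, inequality (2) bounds the derivative of $t\mapsto f(q+t(x-q))$ by $Lt\|x-q\|^2$ for $t\in[0,1]$. Integrating gives (4).

If $X^*$ is convex, the function $t\mapsto\|x-x_p+t(x_p-q)\|^2$ attains its minimum over $[0,1]$ at $0$. Its derivative there is therefore nonnegative, which is (5). $\square$

**Contribution:** We reprove both main results of [CLC] at full strength, with better constants (Theorems 3 and 4). For PL, a short proof was already known and the simplification is modest: we remove the quadratic Taylor bound on which the earlier proofs rely. For WQSC the simplification is substantial. One chain of three inequalities replaces a tuned Young inequality, a passage to the limit $\eta\to0$, and the continuity of the projection. Appendix A, which the main proofs do not use, answers the question in [CLC] of whether $X^*$ must be assumed convex.

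## 2 RELATED WORK

The shortest earlier proof of the necessity of PL that we know is that of Abbaszadehpeivasti et al. (2023, Theorem 5). It is written for $\eta=1/L$ and inserts the step (1) into a quadratic lower bound for $f$. As those authors note, every $L$-smooth function has such a bound, with curvature $-L$. Their argument therefore covers the setting of [CLC], and it is the right benchmark for ours. (The example offered in [CLC] to separate the two settings has an unbounded second derivative, so it is not $L$-smooth.) The proof in [CLC] combines the quadratic upper bound with a comparison of the gradient norms at $x$ and $\tilde x$. We keep that comparison but make it at an intermediate point, after which neither quadratic bound is needed.

The necessity of WQSC is due to Alimisis (2024, Theorem 5) for a unique optimum and to [CLC] for a convex set of optima. Both proofs expand the squared distance after the step. With several optima, this expansion yields an inequality about $x-\tilde x_p$, whereas (3) concerns $x-x_p$. To close the gap, [CLC] assumes contraction for all small step sizes and lets $\eta\to0$. Zhang (2020, Proposition 1) proves a related converse for one sufficiently small step size, but assumes that $f$ itself is convex.

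Our proof passes through the restricted secant inequality (Zhang & Yin, 2013), which is (8) below. The step from that inequality to WQSC is known; see Abbaszadehpeivasti et al. (2023, Theorem 9) and Karimi et al. (2026, Theorem 1), where WQSC appears as a form of quasar-convexity. The geometric estimate we use is also classical. It is the tangent inequality for the convex function $x\mapsto\|x-x_p\|^2$, whose gradient is $2(x-x_p)$ (Moreau, 1965). What we add is the observation that this estimate, applied to one gradient step, produces the correct projection $x_p$ at once.

## 3 NECESSITY OF PL CONDITION

The decrease of $f$ along a step is at most the length of the step times the largest slope along it. Both factors are controlled by $\|\nabla f(x)\|$.

**Theorem 3.** *Let $f$ be $L$-smooth and bounded below, and let $x\in\mathbb{R}^n$ and $\eta,c>0$. If the step (1) satisfies*

$$f(\tilde x)-f^*\le(1-c)(f(x)-f^*),$$

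*then*

$$\|\nabla f(x)\|^2\ge\frac{c}{\eta+\eta^2L}\,(f(x)-f^*). \tag{6}$$

*Proof.* By the hypothesis, the mean value theorem and (2), some point $z$ of the segment $[x,\tilde x]$ satisfies

$$c(f(x)-f^*)\le f(x)-f(\tilde x)\le\|\nabla f(z)\|\,\|x-\tilde x\|\le\big(\|\nabla f(x)\|+L\|x-\tilde x\|\big)\|x-\tilde x\|.$$

Substitute $\|x-\tilde x\|=\eta\|\nabla f(x)\|$. $\square$

Theorem 5 of [CLC] assumes the same contraction at every point of an open convex set $E$. It concludes (6) on $E$ with the smaller coefficient $2c/(2\eta+3\eta^2L)$. It thus follows by applying Theorem 3 at each $x\in E$.

**Remark:** Polyak's rate for a $\mu$-PL function is $c=\eta(2-\eta L)\mu$. With this value, the coefficient in (6) tends to $2\mu$ as $\eta\to0$, so Corollary 6 of [CLC] follows as well. For fixed $\eta$, the quadratic lower bound of Abbaszadehpeivasti et al. (2023) gives the somewhat better denominator $\eta+\eta^2L/2$. That refinement is not needed for either result of [CLC].

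## 4 NECESSITY OF WQSC CONDITION

By (5), all optima lie behind the hyperplane through $x_p$ orthogonal to $x-x_p$. A step that approaches $X^*$ must therefore approach this hyperplane, whichever optimum ends up being the nearest.

**Theorem 4.** *Let $f$ be $L$-smooth with $X^*$ nonempty and convex, and let $x\in\mathbb{R}^n$ and $\eta,d>0$. If the step (1) satisfies*

$$\|\tilde x-\tilde x_p\|^2\le(1-d\eta)\|x-x_p\|^2, \tag{7}$$

*then $f$ is $(a,\mu)$-WQSC at $x$ for every $a\in(0,d/L)$, with $\mu=d/a-L$. In particular, it is $\left(\frac d{2L},L\right)$-WQSC at $x$.*

*Proof.* Put $u=x-x_p$ and $v=\tilde x-\tilde x_p$, so that $\eta\nabla f(x)=(u-v)+(x_p-\tilde x_p)$. Then

$$\eta\langle\nabla f(x),u\rangle\;\ge\;\langle u-v,u\rangle\;\ge\;\frac{\|u\|^2-\|v\|^2}{2}\;\ge\;\frac{d\eta}{2}\|u\|^2.$$

The first inequality is (5) with $q=\tilde x_p$, the second is $\|u-v\|^2\ge0$, and the third is (7). Hence

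$$\langle\nabla f(x),u\rangle\ge\frac d2\|u\|^2. \tag{8}$$

By (4), the identity $L=d/a-\mu$, and (8),

$$f(x)-f^*\le\frac L2\|u\|^2=\frac d{2a}\|u\|^2-\frac\mu2\|u\|^2\le\frac1a\langle\nabla f(x),u\rangle-\frac\mu2\|u\|^2. \tag{9}$$

This is (3). $\square$

Theorem 9 of [CLC] assumes (7) for all $x$ in an open convex set $E$ and all $\eta\in(0,\bar\eta)$. It concludes that $f$ is $\left(\frac d{2L},\frac L2\right)$-WQSC on $E$. To obtain it, fix any one of these step sizes, apply Theorem 4 at each $x\in E$, and note that (3) remains true when $\mu$ decreases.

**Remark:** For $\eta\le a/L$, WQSC guarantees the contraction factor $1-a\mu\eta$ for the squared distance (Bu & Mesbahi, 2020, Lemma 4.2; [CLC], Proposition 4). The parameters in [CLC] have $a\mu=d/4$, so going from a rate to WQSC and back loses a factor of $4$, as noted there. Ours have $a\mu=d-aL$. The loss can thus be made arbitrarily small, at the price of a smaller admissible step size.

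## 5 CONCLUSION

Both necessity theorems are statements about one step taken from one point. The PL inequality follows from the length of that step, and WQSC follows from its component towards the nearest optimum. Two questions remain.

- Can the hyperplane argument extend the Riemannian theorem of Alimisis (2024) to geodesically convex sets of optima?
- If $X^*$ is not convex, does contraction on all of $\mathbb{R}^n$ for a single step size imply WQSC? Appendix A shows that contraction on a smaller open set does not.

## REFERENCES

Result numbers refer to the arXiv versions where these are listed.

[CLC] *Characterizing linear convergence in optimization: Polyak-Łojasiewicz inequality and weak-quasi-strong-convexity.* Manuscript.

H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. *Optimization Letters*, 17(5):1105–1125, 2023. arXiv:2204.00647.

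F. Alimisis. Characterization of optimization problems that are solvable iteratively with linear convergence. arXiv:2402.12090, 2024.

J. Bu and M. Mesbahi. A note on Nesterov's accelerated method in nonconvex optimization: a weak estimate sequence approach. arXiv:2006.08548, 2020.

H. Karimi, J. Nutini, and M. Schmidt. The Polyak-Łojasiewicz paper: a 10-year retrospective. arXiv:2611.17745, 2026.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

H. Zhang. New analysis of linear convergence of gradient-type methods via unifying error bound conditions. *Mathematical Programming*, 180:371–416, 2020. arXiv:1606.00269.

H. Zhang and W. Yin. Gradient methods for convex minimization: better rates under weaker conditions. arXiv:1303.4645, 2013.

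## A NECESSITY OF WQSC WITHOUT A CONVEX SET OF OPTIMA

The remark after Definition 2 in [CLC] leaves open whether convexity of $X^*$ is needed. Under that paper's assumption of contraction for all small step sizes, it is not.

Write $\delta(x)=\operatorname{dist}(x,X^*)$. The proof uses the triangle inequality, as Zhang (2020) does to bound the gradient norm. We first move $x$ slightly towards a nearest point, which is a standard device for distance functions.

**Theorem 5.** *Let $f$ be $L$-smooth with $X^*\neq\emptyset$, let $E\subseteq\mathbb{R}^n$ be open, and let $d,\bar\eta>0$. Suppose that*

$$\delta(\tilde x)^2\le(1-d\eta)\,\delta(x)^2\quad\text{for all }x\in E\text{ and }\eta\in(0,\bar\eta).$$

*Then (3) holds for every $x\in E$, every point $x_p\in X^*$ nearest to $x$, and every $a\in(0,d/L)$, with $\mu=d/a-L$.*

*Proof.* Put $u=x-x_p$. Since (9) does not use convexity, it suffices to prove (8), and we may assume $u\ne0$.

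For $t\in(0,1)$ close to $1$, the point $y=x_p+tu$ lies in $E$ and satisfies $\delta(y)\le t\|u\|$. Let $\tilde y=y-\eta\nabla f(y)$ with $0<\eta<\min(\bar\eta,1/d)$. Then

$$\|u\|=\delta(x)\le\|x-\tilde y\|+\delta(\tilde y)\le\|(1-t)u+\eta\nabla f(y)\|+t\|u\|\sqrt{1-d\eta}.$$

At $\eta=0$, the right-hand side equals $\|u\|$. It is differentiable there because $(1-t)u\neq0$. Its derivative must therefore be nonnegative:

$$\frac{\langle\nabla f(y),u\rangle}{\|u\|}-\frac{td}{2}\|u\|\ge0.$$

Letting $t\to1$ gives (8), by continuity of $\nabla f$. $\square$

**Remark:** Theorem 4 drops the range of step sizes, and Theorem 5 drops the convexity of $X^*$. One cannot drop both. The function $f(x)=(2+\sin2x)\sin^2x$ is smooth and periodic, hence $L$-smooth for some $L$. It has $X^*=\pi\mathbb{Z}$ and $f'(\pi/2)=-2$, so the step with $\eta=\pi/4$ sends $\pi/2$ to the optimum $\pi$. By continuity, there is an open interval $E\subset(0,\pi)$ around $\pi/2$ on which $f'<0$ and $\delta(\tilde x)^2\le\frac12\delta(x)^2$. For $x\in E$ with $x<\pi/2$, we have $x_p=0$ and $f'(x)(x-x_p)<0$. Thus (3) fails at $x$ for all $a,\mu>0$.
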